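\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dec}{\hat f}
\newcommand{\enc}{\hat g}
\newcommand{\code}{\hat h}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\Lcons}{\mathcal{L}_{\mathrm{cons}}}
\DeclareMathOperator{\rank}{rank}

\title{A Pixel-Wise Proof of Compositional Generalization\\ for Object-Centric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
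\maketitle

\begin{abstract}
A theorem of \citet{wiedemer} says that an autoencoder with an additive, compositional decoder and zero reconstruction and consistency losses recovers object slots even for unseen combinations of objects. Its proof first identifies the slots on the training set and then extrapolates through an additive normal form. We give a short, self-contained proof that needs neither stage. Each pixel belongs to one fixed slot, in the generator and in the decoder, so it is rendered in an unseen scene exactly as in some training scene. The argument uses only first derivatives and allows non-convex training sets. It also isolates a hypothesis that the original proof uses tacitly: the reconstruction identity must remain true after differentiation. This is automatic for convex training sets with non-empty interior, it is necessary for the conclusion, and the printed statement is false without it.
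\end{abstract}

\section{Introduction}\label{sec:intro}

A model that has seen every object, but only some combinations of objects, should ideally be able to represent the remaining combinations. \citet[Thm.~3]{wiedemer} give a guarantee of this kind. They assume that the data come from a \emph{compositional} and \emph{irreducible} generator, that the decoder is compositional and \emph{additive}, and that the encoder inverts the decoder on recombined codes. They conclude that the autoencoder recovers the latent \emph{slots}, one per object, on the whole latent space.

Their proof is a chain of separate results. A proposition of \citet{brady23} gives the Jacobian of the learned code a block structure. This structure is integrated to identify the slots on the training set. A Hessian computation and further integrations show that the generator is additive. Its summands are then matched with those of the decoder up to constants, and the constants are shown to cancel. Later theories generalize links of this chain and keep its order \citep{brady25,matthes}.

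In this work, we follow a single pixel instead. A compositional generator assigns each pixel to one slot, the same in all scenes (Lem.~\ref{lem:owner}). A rank count shows that the decoder groups the pixels in the same way (Lem.~\ref{lem:match}). To check a pixel of an unseen scene, it is therefore enough to look at a training scene that agrees with it in that one slot. This proves the theorem (Thm.~\ref{thm:main}), and identifiability on the training set follows by restriction. We use no earlier identifiability result. The generator need only be $C^1$ rather than $C^2$, and the training set need not be convex.

The printed theorem needs one correction. It allows training sets with empty interior, but its proof differentiates identities that are known only on the training set. For such sets the statement can fail, even for linear maps (Sec.~\ref{sec:thin}). We prove the full statement for every training set with non-empty interior that it admits. For thinner training sets in a full-dimensional latent space, we prove that the conclusion holds exactly when the differentiated reconstruction identity does.

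\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$. The indices $j,k\in[K]$ refer to slots, so $z=(z_1,\dots,z_K)\in\R^{KM}$ with $z_k\in\R^M$. The index $n\in[N]$ refers to pixels. The derivative in slot $k$ is $\partial_k$ and the full Jacobian is $\D$. The rows of a matrix $A$ indexed by $T$ form the matrix $A_T$.

\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{wiedemer}. The latent space is $\sZ=\sZ_1\times\dots\times\sZ_K$, where each $\sZ_k\subseteq\R^M$ is convex and $M$-dimensional, that is, has non-empty interior. A map is a \emph{diffeomorphism around} a set $C$ if it is $C^1$ on an open set containing $C$, is injective on $C$, and has injective derivative at each point of $C$. Images are produced by a \emph{generator} $f$, a diffeomorphism around $\sZ$ with values in $\R^N$. We put $\sX=f(\sZ)$. Training uses only the latents in a subset $\sS$, which shows each state of each object at least once.

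\begin{definition}[Slot-supported subset]
A set $\sS\subseteq\sZ$ is \emph{slot-supported} if $\{s_k: s\in\sS\}=\sZ_k$ for every $k$.
\end{definition}

An \emph{autoencoder} is a pair of $C^1$ maps $\enc:\R^N\to\R^{KM}$ and $\dec:\R^{KM}\to\R^N$. The code it assigns to a latent, and the set of recombined training codes, are
\[
\code=\enc\circ f,\qquad \sZ'=\code_1(\sS)\times\dots\times\code_K(\sS).
\]
The reconstruction and consistency losses are
\[
\Lrec=\mathbb{E}_{x}\big\|\dec(\enc(x))-x\big\|^2,\qquad
\Lcons=\mathbb{E}_{u}\big\|\enc(\dec(u))-u\big\|^2,
\]
where the laws of $x$ and $u$ have supports $f(\sS)$ and $\sZ'$. The integrands are continuous and non-negative. For $\lambda>0$, the equation $\Lrec+\lambda\Lcons=0$ therefore says that
\begin{align}
\dec(\code(s))&=f(s) &&\text{for all } s\in\sS, \tag{R}\label{eq:R}\\
\enc(\dec(u))&=u &&\text{for all } u\in\sZ'. \tag{C}\label{eq:C}
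\end{align}
The goal is that each inferred slot be a reparametrization of one true slot, both on and off the training set.

\begin{definition}[Slot identifiability and compositional generalization]
The autoencoder \emph{slot-identifies} $z$ on a slot-supported set $\mathcal T$ if there are a permutation $\pi$ of $[K]$ and diffeomorphisms $h_k$ around $\sZ_{\pi(k)}$ such that
\[
\dec(\code(z))=f(z)\quad\text{and}\quad \code_k(z)=h_k(z_{\pi(k)})\qquad\text{for all } z\in\mathcal T,\ k\in[K].
\]
It \emph{generalizes compositionally} if it slot-identifies $z$ both on $\sS$ and on $\sZ$.
\end{definition}

\paragraph{Structural assumptions}
For a $C^1$ map $F$ with values in $\R^N$, let $I_k^F(z)=\{n:\partial_kF_n(z)\neq0\}$ be the set of pixels that respond to slot $k$ at $z$. The first two notions below are due to \citet{brady23}. Each is said to hold on a set if it holds at every point of that set.

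\begin{definition}[Compositionality]
$F$ is \emph{compositional} at $z$ if $I_1^F(z),\dots,I_K^F(z)$ are pairwise disjoint.
\end{definition}

\begin{definition}[Irreducibility]
$F$ is \emph{irreducible} at $z$ if, whenever some $I_k^F(z)$ is partitioned into two non-empty sets $T$ and $T'$, the matrix $A=\D F(z)$ satisfies $\rank A_T+\rank A_{T'}>\rank A_{T\cup T'}$.
\end{definition}

\begin{definition}[Additivity]
The decoder is \emph{additive} if $\dec(u)=\sum_{j}\varphi_j(u_j)$ for some maps $\varphi_j:\R^M\to\R^N$. These maps are $C^1$ because $\dec$ is. We write $\varphi_{j,n}$ for the $n$-th coordinate of $\varphi_j$.
\end{definition}

\paragraph{Differentiating the reconstruction identity}
Compositionality and irreducibility concern Jacobians, so they enter through the differentiated form of \eqref{eq:R}:
\begin{equation}
\D f(s)=\D\dec(\code(s))\,\D\code(s)\qquad\text{for all } s\in\sS. \tag{D}\label{eq:D}
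\end{equation}
A convex set with non-empty interior lies in the closure of its interior. By continuity of derivatives,
\begin{equation}
\text{$C^1$ maps that agree on such a set have equal derivatives at all of its points.} \tag{$*$}\label{eq:star}
\end{equation}
In particular, \eqref{eq:R} implies \eqref{eq:D} when $\sS$ is convex with non-empty interior.

\section{Compositional Generalization in Theory}\label{sec:theory}

This section states two lemmas and the theorem they yield. All proofs are given in full in App.~\ref{app:proofs}.

\subsection{Pixel Ownership via Compositionality}

Compositionality is a pointwise condition, and it appears to let a pixel respond to one slot in one scene and to another slot in another. On a product of convex sets this cannot happen.

\begin{lemma}[Every pixel has an owner]\label{lem:owner}
Let $f$ be compositional on $\sZ$. For every pixel $n$ there is a slot $k$ such that $\partial_jf_n=0$ on $\sZ$ for all $j\neq k$. In particular, on $\sZ$ the value $f_n(z)$ depends only on $z_k$.
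\end{lemma}

We call $k$ the \emph{owner} of $n$. A constant pixel is given an arbitrary owner.

\subsection{Matching Pixels via Irreducibility}

The decoder also sorts the pixels into $K$ groups. Irreducibility prevents it from splitting a group of the generator, and then it has no freedom left.

\begin{lemma}[The pixel groups agree]\label{lem:match}
Suppose that \eqref{eq:D} holds at $s$, that $f$ is compositional and irreducible at $s$, and that $\dec$ is compositional at $\code(s)$. Then the sets $I_1^f(s),\dots,I_K^f(s)$ are non-empty and coincide, up to order, with $I_1^{\dec}(\code(s)),\dots,I_K^{\dec}(\code(s))$.
\end{lemma}

\subsection{Putting the Pixels Together}

\begin{theorem}[Compositional generalization]\label{thm:main}
Let $\sS\subseteq\sZ$ be slot-supported. Assume that $\sS$ is convex or, more generally, that any two of its points are joined by a piecewise $C^1$ path in $\sS$. Suppose that
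\begin{enumerate}
\item[(i)] the generator $f$ is compositional on $\sZ$ and irreducible on $\sS$,
\item[(ii)] the decoder $\dec$ is additive, and compositional on $\code(\sS)$, and
\item[(iii)] $\Lrec+\lambda\Lcons=0$ for some $\lambda>0$.
\end{enumerate}
Then the autoencoder generalizes compositionally if and only if \eqref{eq:D} holds. In particular, it does so whenever $\sS$ is convex with non-empty interior. When it does, $\enc:\sX\to\sZ'$ and $\dec:\sZ'\to\sX$ are mutually inverse, and
\[
\enc(\sX)=\sZ'=h_1(\sZ_{\pi(1)})\times\dots\times h_K(\sZ_{\pi(K)}).
\]
\end{theorem}

The idea is as follows. After renumbering the inferred slots, Lem.~\ref{lem:match} and additivity show that each pixel has the same owner for $\dec$ on $\sZ'$ as for $f$ on $\sZ$. Given $z\in\sZ$, pick for each $k$ a training latent $s^k$ with $s^k_k=z_k$, and form the code $u=(\code_1(s^1),\dots,\code_K(s^K))$. For a pixel $n$ with owner $k$,
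\[
\dec_n(u)=\dec_n(\code(s^k))=f_n(s^k)=f_n(z).
\]
Thus $\dec(u)=f(z)$, and \eqref{eq:C} gives $\code(z)=u$. The $k$-th slot of $u$ was chosen by looking at $z_k$ alone, which yields slot identifiability.

\section{Compositional Generalization on Thin Supports}\label{sec:thin}

Thm.~3 of \citet{wiedemer} is stated for all convex slot-supported sets, and their Sec.~2 expressly admits one-dimensional ones. Their App.~A.6 obtains \eqref{eq:D} by differentiating \eqref{eq:R}. The following examples show that no proof can cover all these sets.

\begin{example}[Training on a line]
Let $K=2$, $M=1$, $\sZ=[0,1]^2$, and let $\sS$ be the diagonal. Take
\[
f(z)=(z_1,z_1,z_2),\qquad \dec(u)=(u_1,u_2,u_2),\qquad \enc(x)=(x_1+x_2-x_3,\;x_3).
\]
Both $f$ and $\dec$ are injective, linear, additive and compositional. The only partition to test for irreducibility of $f$ is $\{1\},\{2\}$, and $1+1>1$. We have $\enc\circ\dec=\mathrm{id}$ and $\code(z)=(2z_1-z_2,z_2)$, so \eqref{eq:R} and \eqref{eq:C} hold. All the printed hypotheses are met. Yet $\code_1$ depends on both slots, and $\dec(\code(1,0))=(2,0,0)\neq f(1,0)$.
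\end{example}

\begin{example}[Slots of dimension less than $M$]
The $M$-dimensionality of the slots must also be taken literally. Let $K=M=2$ and $\sS=\sZ=([0,1]\times\{0\})^2$. Separating slots by a semicolon, take
\begin{gather*}
f(a,b;c,d)=(a,b,a+b,c,d,c+d),\\
\enc(x)=(x_1,x_4;0,0),\qquad \dec(a,b;c,d)=(a,0,a,b,0,b).
\end{gather*}
Each slot of $f$ has three pairwise independent Jacobian rows spanning a plane, so $f$ is irreducible. The rest of (i)--(iii) is immediate. But $\code_2$ is constant, so the slots are not identified.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Proofs of Compositional Generalization}
The theorem, the consistency loss and the recombination of training codes are due to \citet{wiedemer}. Theirs is the only earlier proof of this theorem that we know of, but related theories supply versions of its parts. \citet{lachapelle} prove local identifiability, global identifiability and extrapolation for sufficiently nonlinear additive $C^2$ generators. They also show that compositional $C^2$ maps are additive. \citet[Thms.~4.3 and~4.4]{brady25} allow interactions between slots. They first identify the slots on the support and then extrapolate through a normal form for $C^3$ maps. \citet[Thms.~1 and~2]{matthes} generalize the local result of \citet{brady23} and globalize it on supports with connected slices. These works treat classes of generators that our argument does not. Tab.~\ref{tab:compare} shows what our argument saves for the present theorem.

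\begin{table}[ht]
\centering
\caption{\textbf{Steps of the earlier route and their counterparts here.} The left column refers to the appendix of \citet{wiedemer}.}\label{tab:compare}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
Earlier route & This paper\\
\midrule
$\D\code$ is a block permutation matrix (A.6, imported) & Two partitions of pixels agree (Lem.~\ref{lem:match})\\
The permutation is constant (A.6) & Kept\\
Integrate along slices to identify slots on $\sS$ (A.6) & Not needed\\
The Hessian of $f$ is block diagonal (A.7) & Ownership, from first derivatives (Lem.~\ref{lem:owner})\\
Integrate twice to write $f$ as a sum (A.7) & Not needed\\
Match summands up to constants, then cancel these (A.8) & Copy each pixel from a training scene\\
Apply consistency (A.9) & Kept, and now also yields identifiability on $\sS$\\
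\bottomrule
\end{tabular}
\end{table}

\paragraph{Origins of the Ingredients}
Lem.~\ref{lem:owner} is a block version of the known fact that a solution of $u_xu_y=0$ in the plane is a function of one variable; see \citet{bruckner}. Lem.~\ref{lem:match} condenses the rank argument of \citet{brady23}. It is an instance of the uniqueness of the connected components of a matroid \citep{whitney}, and \citet{matthes} give a related description by components of a graph. Fixing the permutation by connectedness is done by both \citet{lachapelle} and \citet{wiedemer}. The need to justify \eqref{eq:D} is recognized by \citet{lachapelle} and \citet{brady25}, who assume that the support is the closure of its interior. Our contribution is the use of fixed pixel owners to pass directly from the rank count to the conclusion, together with the examples of Sec.~\ref{sec:thin}.

\section{Discussion}\label{sec:discussion}

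\paragraph{Scope of the Argument}
The proof is short because it uses additivity and consistency before trying to identify any slot. For the same reason, it does not reprove the intermediate Thm.~1 of \citet{wiedemer}, which concerns identifiability on $\sS$ without these two assumptions.

\paragraph{Extensions of Theory}
Lem.~\ref{lem:owner} shows how strong compositionality on all of $\sZ$ is: two objects can never affect the same pixel, even in different scenes. A theory of objects that move through a shared region must give up either compositionality or the convex product structure of $\sZ$.

\paragraph{Conclusion}
Under the assumptions of \citet{wiedemer}, every pixel of an unseen scene has already been rendered during training from the same value of the same slot. Once the decoder is known to group the pixels correctly, this observation and consistency give compositional generalization.

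\appendix
\section{Proofs}\label{app:proofs}

\subsection{Every Pixel Has an Owner}

\begin{proof}[Proof of Lem.~\ref{lem:owner}]
Write $q=f_n$. Call $B_1\times\dots\times B_K\subseteq\sZ$ a \emph{box} if each $B_j$ is convex with non-empty interior. Every point of $\sZ$ has arbitrarily small box neighbourhoods in $\sZ$. If $\partial_jq=0$ on a box for all $j\neq k$, then on that box $q$ depends only on $z_k$ by the mean value theorem, and so does $\partial_kq$ by \eqref{eq:star}.

Suppose that $\partial_kq(a)\neq0$, and consider the convex slice $\{z\in\sZ:z_k=a_k\}$. The points of the slice where $\partial_kq$ equals $\partial_kq(a)$ form a non-empty closed subset. This subset is also open in the slice. Indeed, on a small box around any of its points we have $\partial_kq\neq0$, so the other $\partial_jq$ vanish by compositionality, so $\partial_kq$ depends only on $z_k$. By connectedness, $\partial_kq\neq0$ on the whole slice.

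If also $\partial_jq(b)\neq0$ for some $b\in\sZ$ and $j\neq k$, then both derivatives are non-zero at any $z\in\sZ$ with $z_k=a_k$ and $z_j=b_j$. This contradicts compositionality. Hence at most one of $\partial_1q,\dots,\partial_Kq$ is not identically zero on $\sZ$, which is itself a box.
\end{proof}

\subsection{The Pixel Groups Agree}

\begin{proof}[Proof of Lem.~\ref{lem:match}]
Write \eqref{eq:D} at $s$ as $A=BH$, and put $I_k=I_k^f(s)$ and $J_j=I_j^{\dec}(\code(s))$. Since $A$ has full column rank, the square matrix $H$ is invertible and $B$ has full column rank. For every set $T$ of rows, $A_T=B_TH$ and $B_T$ thus have the same rank $r(T)$. In particular, $A$ and $B$ have the same set of non-zero rows. By compositionality, both $(I_k)$ and $(J_j)$ partition this set, and full column rank makes all parts non-empty.

The rows of $B$ in $J_j$ vanish outside column block $j$, and its other rows vanish inside that block. Therefore
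\[
r(I_k)=r(I_k\cap J_j)+r(I_k\setminus J_j)\qquad\text{for all } j,k.
\]
By irreducibility, one of the two sets on the right is empty. So the partition $(I_k)$ refines $(J_j)$. Both have $K$ parts, so they are equal.
\end{proof}

\subsection{Compositional Generalization}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If the autoencoder generalizes compositionally, then $\dec\circ\code=f$ on $\sZ$, and \eqref{eq:star} gives \eqref{eq:D}. If $\sS$ is convex with non-empty interior, then \eqref{eq:R} and \eqref{eq:star} give \eqref{eq:D}. It remains to derive the conclusions from \eqref{eq:D}.

\medskip\noindent\textbf{Step 1: Numbering the slots.}
By Lem.~\ref{lem:match}, each $s\in\sS$ determines a permutation that matches the pixel groups of $f$ with those of $\dec$. It sends $k$ to $j$ exactly when some pixel $n$ has $\partial_kf_n(s)\neq0$ and $\partial_j\dec_n(\code(s))\neq0$. This is an open condition on $s$, so the permutation is constant on the connected set $\sS$. Renumbering the slots of the autoencoder affects neither the hypotheses nor the conclusions, so we may assume that
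\begin{equation}\label{eq:match}
I_j^{\dec}(\code(s))=I_j^f(s)\qquad\text{for all } s\in\sS,\ j\in[K].
\end{equation}

\medskip\noindent\textbf{Step 2: The decoder has the same owners.}
Let pixel $n$ have owner $k$ (Lem.~\ref{lem:owner}), and let $j\neq k$. By \eqref{eq:match},
\[
\D\varphi_{j,n}(\code_j(s))=\partial_j\dec_n(\code(s))=0\qquad\text{for all } s\in\sS.
\]
By the chain rule, $\varphi_{j,n}\circ\code_j$ is constant along piecewise $C^1$ paths in $\sS$. Hence $\varphi_{j,n}$ is constant on $\code_j(\sS)$. On $\sZ'$, the value $\dec_n(u)=\sum_j\varphi_{j,n}(u_j)$ therefore depends only on $u_k$.

\medskip\noindent\textbf{Step 3: Copying pixels from training scenes.}
For each $k$ and $t\in\sZ_k$, fix a point $s^k(t)\in\sS$ whose $k$-th slot is $t$, and define $h_k(t)=\code_k(s^k(t))$. Given $z\in\sZ$, put $u=(h_1(z_1),\dots,h_K(z_K))\in\sZ'$. Let $n$ be a pixel, $k$ its owner, and $s=s^k(z_k)$. The points $u,\code(s)\in\sZ'$ agree in slot $k$, as do the points $z,s\in\sZ$. Step~2, \eqref{eq:R} and Lem.~\ref{lem:owner} give, in this order,
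\[
\dec_n(u)=\dec_n(\code(s))=f_n(s)=f_n(z).
\]
So $\dec(u)=f(z)$, and \eqref{eq:C} gives $\code(z)=\enc(\dec(u))=u$. That is,
\begin{equation}\label{eq:done}
\code=h_1\times\dots\times h_K\quad\text{and}\quad f=\dec\circ(h_1\times\dots\times h_K)\qquad\text{on }\sZ.
\end{equation}

\medskip\noindent\textbf{Step 4: Reading off the conclusions.}
Fix $a\in\sZ$. By the first identity in \eqref{eq:done}, $h_k(t)=\code_k(a_1,\dots,a_{k-1},t,a_{k+1},\dots,a_K)$. This formula extends $h_k$ to a $C^1$ map on an open set containing $\sZ_k$. By \eqref{eq:star}, the second identity may be differentiated on $\sZ$. Since $f$ is injective on $\sZ$ with injective derivative, the same holds for each $h_k$ on $\sZ_k$. Thus \eqref{eq:done} is slot identifiability on $\sZ$ and, by restriction, on $\sS$.

Finally, $\code_k(\sS)=h_k(\sZ_k)$ because $\sS$ is slot-supported, so $\enc(\sX)=\code(\sZ)=\prod_kh_k(\sZ_k)=\sZ'$. We have $\dec\circ\enc=\mathrm{id}$ on $\sX$ by \eqref{eq:done}, and $\enc\circ\dec=\mathrm{id}$ on $\sZ'$ by \eqref{eq:C}.
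\end{proof}

\end{document}
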